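# Robust Aggregation with Unequal Experts: Adversaries Reverse the Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the aggregation of binary reports from experts with different known error rates, when their errors are arbitrarily correlated and up to $k$ of them are adversarial. For symmetric experts, Guo and Kong proved that the truncated mean minimizes the worst-case regret under L1 loss. We ask how unequal experts should be weighted.

The answer reverses the usual order. Our aggregator keeps a shortlist of the most accurate experts and takes a truncated mean in which each weight is *inversely* proportional to accuracy. Its guarantee has a closed form and is optimal up to one adversary: for every profile of error rates, no aggregator facing $k+1$ adversaries beats its guarantee against $k$. It is exactly optimal for panels of size $2k+1$ and for experts of comparable accuracy, but not for every panel.

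The reversal is necessary. We determine the exact optimum among aggregators that never give a less accurate expert more influence than a more accurate one. Apart from essentially symmetric panels, every such aggregator that beats a coin flip is suboptimal. The best of them loses a factor of at most $3/2$, and this factor is tight.

## 1 Introduction

Suppose you chair a panel of three judges who vote on whether an athlete committed a foul. Their records show accuracies of 90%, 80% and 75%. You do not know how their mistakes are related, and one of them, whom you cannot identify, may have been bought. Two judges vote one way and the third dissents. Should you ever side with the dissenter?

If you always follow the majority, you can be wrong 45% of the time. It is tempting to improve on this by sometimes siding with the best judge. The optimal rule does the opposite. It never follows a lone dissent by the best judge, follows the second with probability $5/53$, and follows the worst with probability $8/53$. Its worst-case error is $21/53\approx 39.6\%$.

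This example lies between two known results. Without adversaries, a rule maker who does not know the correlations should follow the best expert alone [4]. With adversaries and symmetric experts, she should consult everyone and use the truncated mean [7]. Neither result says whom to consult, or with what weights, when experts are unequal and some are adversarial.

We answer both questions. The weights have a short explanation. If expert $i$ has weight $w_i$ and error rate $e_i$, then corrupting her adds $w_i(1-e_i)$ to the expected weight of wrong votes. An accurate expert is therefore a more valuable target. The choice $w_i=1/(1-e_i)$ makes all targets equally valuable. Most of our work goes into the lower bounds, which apply to arbitrary aggregators.

### 1.1 Summary of Results

Let $e_1\le\dots\le e_n$ be the error rates and $t_i=e_i/(1-e_i)$ their odds. Our aggregator guarantees regret at most

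$$
V_k=\min\left\{\frac12,\ \min_{2k<r\le n}\frac{t_{k+1}+\dots+t_r}{r-2k+(t_{k+1}+\dots+t_r)-(t_1+\dots+t_k)}\right\}.\tag{1}
$$

Write $R_k$ for the optimal regret against $k$ adversaries.

- **All panels.** We prove $V_{k-1}\le R_k\le V_k$ (Theorem 4.2). The gap is at most $1/(2ke_k)$. This determines the optimal regret up to $O(1/n)$ when a fixed fraction of experts is adversarial and $e_k$ is bounded away from zero.
- **Exact optimality.** We have $R_k=V_k$ under an explicit condition, which covers symmetric experts and all panels with $n=2k+1$ (Theorem 4.3). Some condition is needed (Proposition 4.4).
- **Necessity of the reversal.** Among aggregators that respect the order of accuracy, the optimum is an unweighted truncated mean on a shortlist, or a coin flip. Its regret can be $1/2$ when $R_k$ is close to $1/3$ (Theorem 4.6).
- **Extension.** If the briber chooses his targets after seeing the signals, equal weights on a shortlist are exactly optimal (Theorem 5.1).

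| Correlation | Adversaries | Experts | Who is consulted | Weights |
|---|---|---|---|---|
| Independent | None | Unequal | Everyone | $\log\frac{1-e_i}{e_i}$ [11, 14] |
| Unknown | None | Unequal | The best expert [4] | – |
| Unknown | Fixed set | Symmetric | Everyone | Equal [7] |
| Unknown | Fixed set | Unequal | A shortlist | $\frac1{1-e_i}$ (Section 4) |
| Unknown | Adaptive | Unequal | A shortlist | Equal (Section 5) |

*Table 1: Weights in the different models.*

## 2 Related Work

**Robust Information Aggregation.** The regret paradigm is due to Arieli, Babichenko and Smorodinsky [1]. Arieli et al. [2] prove that the random dictator is optimal for large groups of symmetric experts with unknown correlation. For unequal sources, two states and two actions, de Oliveira, Ishii and Lin [4] prove that following the best source maximizes the worst-case payoff. Our formula agrees with this, since $V_0=e_1$.

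The closest work is Guo and Kong [7], from whom we take the adversary model and the idea of truncation. For symmetric experts with error rate $e$, and $k/n$ below an explicit bound, they show that the $k$-truncated mean is optimal with regret $e(n-k)/(n-2k)$. Formula (1) reduces to this expression, capped at $1/2$.

**Weighted Voting.** With independent errors and a uniform prior, weighted majority with log-odds weights is optimal [11, 14]. Those weights increase with accuracy. Minimizing over a prefix of sorted probabilities is familiar from the bounds of Rüger [13] and Morgenstern [10] on the probability that many dependent events occur together. The equal-weight values in Theorems 4.6 and 5.1 have the form of those bounds.

**Adversarial Advisers.** Detection with Byzantine sensors is commonly studied through error exponents, with a known model for the honest observations [9, 12]. Dworczak and Smolin [5] and Gradwohl [6] consider advisers who are misaligned with a known probability and whose signal distribution is known. Balsubramani and Freund [3] combine classifiers in a minimax sense from bounds on their errors, using unlabeled data and assuming all the bounds are valid. We know of no earlier work in which inverse-accuracy weights arise.

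## 3 Problem Statement

Let $[r]=\{1,\dots,r\}$ and $N=[n]$. For numbers $a_i$ and a set $Q$, write $a(Q)=\sum_{i\in Q}a_i$. Let $y_+=\max(y,0)$ and $\operatorname{clip}(y)=\min(y_+,1)$.

The state is $\omega\in\{0,1\}$. The rule maker knows error bounds $0<e_1\le\dots\le e_n\le 1/2$ and a bound $k$ on the number of adversaries, with $n\ge 2k+1$. Nature chooses three objects:

- a set $A\subseteq N$ of at most $k$ adversarial experts;
- an information structure $\theta$, which is a joint distribution of $\omega$ and binary signals $(s_i)_{i\notin A}$ with $\Pr_\theta[s_i\ne\omega]\le e_i$;
- a randomized strategy $\sigma$ that produces the reports of $A$ from the state and these signals.

Experts outside $A$ report their signals. The rule maker knows none of the three objects, and in particular does not know the prior. She sees the set $H$ of experts reporting 1 and outputs $f(H)\in[0,1]$. Under L1 loss a random output is equivalent to its mean, so $f(H)$ can be read either as a forecast or as the probability of deciding 1.

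**Robust Aggregation Paradigm.** As in [7], the benchmark $opt_\theta$ is the optimal prediction given $\theta$ and the truthful reports $s$. Define

$$
R_k(f)=\sup_{A,\theta,\sigma}\Big(\mathbb E|f(H)-\omega|-\mathbb E|opt_\theta(s)-\omega|\Big),\qquad R_k=\inf_f R_k(f).
$$

Because the prior is unknown, $R_k$ equals the minimax expected loss. It also equals the minimax expected loss under a known uniform prior (Lemma A.1). We call $f$ *neutral* if $f(H)+f(N\setminus H)=1$ for all $H$.

Throughout, we use the notation

$$
t_i=\frac{e_i}{1-e_i},\qquad w_i=\frac1{1-e_i}=1+t_i,\qquad K=[k],\qquad T=t(K),
$$

$$
S_r=t_{k+1}+\dots+t_r,\qquad Z_r=w([r])-2w(K)=r-2k-T+S_r .
$$

Thus $V_k=\min\{1/2,\min_{2k<r\le n}S_r/Z_r\}$.

## 4 Theoretical Results

This section states the results and explains the ideas. Full proofs are in Appendix B.

### 4.1 Inverse-Accuracy Weights

**Definition 4.1 (inverse-accuracy truncated mean).** For $2k<r\le n$, let

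$$
f_r(H)=\operatorname{clip}\left(\frac{w(H\cap[r])-w(K)}{w([r])-2w(K)}\right).
$$

This aggregator consults the $r$ best experts, removes weight $w(K)$ from each end of their sorted reports, and averages what remains.

**Theorem 4.2.** *Let $k\ge1$. For every $r>2k$ we have $R_k(f_r)\le S_r/Z_r$. If $V_k<1/2$, this bound equals $V_k$ when $r$ is the number of experts with $e_i<V_k$. Moreover,*

$$
\max\left\{V_{k-1},\ \frac{V_k}{1+V_k}\right\}\le R_k\le V_k,
\qquad
V_k-R_k\le\min\left\{\frac1{2ke_k},\ V_k^2\right\}.
$$

So an expert is consulted when her own error rate is below the guarantee of the whole panel. As a function of the error rate, the weight rises up to this threshold and then drops to zero.

**Proof Sketch.** The upper bound holds because the largest expected weight of wrong votes does not depend on which $k$ shortlisted experts are corrupted.

For the lower bound, Nature mixes three scenarios. In the first, the best experts $K$ are corrupted. In the second, a random set $B$ of weaker experts is corrupted. In the third, the corrupted set $C$ is drawn from both groups. We couple the errors so that the report profiles of the second scenario are matched by profiles of the other two in the opposite state.

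The difficulty is that the error bounds must hold *conditionally on the corrupted set*, on both sides of the coupling. We achieve this with two independent roundings, at the cost of one extra adversary.

### 4.2 Exact Optimality

**Theorem 4.3.** *Let $k\ge1$. Suppose that some $r$ with $2k<r\le n$ satisfies*

1. $(r-2k-1)\,e_r\le e_1+\dots+e_{r-k-1}$, *and*
2. $r=n$ *or* $(r-2k)\,e_{r+1}\ge e_{k+1}+\dots+e_r$.

*Then $R_k=V_k$. If $n=2k+1$ and $V_k<1/2$, every optimal neutral aggregator agrees with $f_n$ whenever the vote splits $k$ to $k+1$.*

With $r=n$, the conditions hold whenever $e_1/e_n\ge (n-2k-1)/(n-k-1)$. This includes all symmetric panels and all panels with $n=2k+1$.

**Proof Sketch.** For each corrupted $k$-set, we build a structure in which the wrong votes form either that set or the complement of another $k$-set. This gives linear inequalities among the values of any aggregator. A maximum principle shows that they allow no improvement on $f_r$.

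The equality $R_k=V_k$ does not hold for all panels.

**Proposition 4.4.** *Let $k=5$ and $n=12$. Suppose five experts have error bound $\delta$, six have $2\delta$, and one has $11\delta$. Then $R_5<V_5$ for all sufficiently small $\delta>0$.*

### 4.3 The Reversal Is Necessary

Could a more conventional aggregator, perhaps a nonlinear one, do equally well?

**Definition 4.5 (meritocratic aggregator).** An aggregator $f$ is *meritocratic* if $f\big((H\setminus\{j\})\cup\{i\}\big)\ge f(H)$ whenever $j\in H$, $i\notin H$ and $e_i<e_j$.

This class contains all anonymous aggregators. It also contains every nondecreasing function of a weighted vote whose weights are nondecreasing in accuracy. Define

$$
U_k=\min\left\{\frac12,\ \min_{2k<r\le n}\frac{e_{k+1}+\dots+e_r}{r-2k}\right\}.
$$

**Theorem 4.6.** *Let $k\ge 1$.*

1. *The least regret of a meritocratic aggregator is exactly $U_k$. It is attained by the unweighted $k$-truncated mean on a shortlist, or by the constant $1/2$.*
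2. *We have $V_k\le U_k$. If $U_k<1/2$, the inequality is strict unless all experts with $e_i<U_k$ have the same error bound.*
3. *We have $R_k\ge U_k/(1+U_k)$. Hence $U_k\le\frac32R_k$, and the constant $3/2$ is best possible.*

**Proof Sketch.** A meritocratic aggregator trusts $K$ at least as much as any other $k$-set. Nature corrupts $K$ and, with probability $U_k$, leaves only $k$ truthful experts correct.

**Discussion.** The reversal improves the worst case by giving up accuracy in easier cases. In the opening example, majority vote errs with probability at most $0.45$, $0.35$ or $0.30$, according to which judge is corrupted. The optimal rule makes all three values $21/53$.

## 5 Extension: Adaptive Bribery

Now suppose that all $n$ experts receive signals satisfying their error bounds. A briber then sees the state and the signals and changes any $k$ reports. The rule maker minimizes her worst-case expected loss.

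**Theorem 5.1.** *Under adaptive bribery, the minimax loss is*

$$
Q_k=\min\left\{\frac12,\ \min_{2k<r\le n}\frac{e_1+\dots+e_r}{r-2k}\right\}.
$$

*It is attained by the unweighted $k$-truncated mean on a shortlist, or by the constant $1/2$.*

An adaptive briber never pays for a vote that is already wrong. A weak expert is then as valuable a target as a strong one, and the reason for unequal weights disappears. The proof is in Appendix C.

## 6 Numerical Examples

Table 2 evaluates the formulas on three panels. Theorem 4.3 gives $R_k$ in the first two rows, and Theorem 4.2 gives the interval in the third.

| Error bounds | $k$ | Shortlist size | $R_k$ | Meritocratic $U_k$ | Adaptive $Q_k$ |
|---|---|---|---|---|---|
| 0.10, 0.20, 0.25 | 1 | 3 | 0.396 | 0.450 | 0.500 |
| 0.01, 0.05, 0.05, 0.20, 0.30 | 1 | 3 | 0.096 | 0.100 | 0.110 |
| 400 at 0.02, 600 at 0.15 | 400 | 1000 | [0.353, 0.356] | 0.450 | 0.490 |

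*Table 2: Optimal values for three panels.*

The last row shows that the cost of respecting merit persists in large crowds.

## 7 Conclusion

Against a fixed, unknown set of adversaries, accuracy helps an expert onto the shortlist and then lowers her weight within it. The resulting truncated mean is optimal up to one adversary for every panel, and exactly optimal under the conditions of Theorem 4.3. We have not determined $R_k$ exactly for every finite panel, and Proposition 4.4 shows that this would require a correction to (1). The corresponding weights under L2 loss also remain open.

## Appendix A. Auxiliary Tools

Let $W$ denote the set of experts whose reports are wrong. Call a distribution of $W$ *feasible for $A$* if $\Pr[i\in W]\le e_i$ for all $i\notin A$. For a neutral $g$, let $L_k(g)$ be the maximum of $\mathbb E\,g(W)$ over all distributions that are feasible for some set of size at most $k$.

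**Lemma A.1.** *For an aggregator $f$, let $g(W)=\frac12\big(f(W)+1-f(N\setminus W)\big)$. Then $g$ is neutral and $R_k(f)\ge L_k(g)$, with equality if $f$ is neutral. If $f$ is meritocratic, so is $g$. In particular,*

$$R_k=\min_{g\text{ neutral}}L_k(g).$$

*The same statements hold for worst-case expected loss, with an unknown or a uniform prior.*

*Proof.* Fix a distribution that is feasible for $A$. Make the state deterministic, draw $W$, and let exactly the experts in $W$ report wrongly. The adversaries can implement this by drawing $W\cap A$ conditionally on $W\setminus A$. The benchmark has zero loss. The regret is $\mathbb Ef(W)$ in state 0 and $\mathbb E[1-f(N\setminus W)]$ in state 1, and these average to $\mathbb Eg(W)$. Choosing the state by a fair coin instead gives expected loss $\mathbb Eg(W)$.

If $f$ is neutral, then $f=g$ and its loss is $g(W)$ in either state, so $R_k(f)\le L_k(g)$. Finally, swapping a better expert into $W$ swaps a worse expert into $N\setminus W$. Hence $g$ is meritocratic if $f$ is. ∎

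Lowering the error bounds shrinks the family of feasible distributions, so it cannot increase $R_k$. We also use systematic sampling [8].

**Lemma A.2.** *Given $p_1,\dots,p_m\in[0,1]$, there is a random set $Q\subseteq[m]$ with $\Pr[i\in Q]=p_i$ and $\big||Q|-\sum_ip_i\big|<1$. It also satisfies $|b(Q)-\sum_ib_ip_i|\le1$ whenever $1\ge b_1\ge\dots\ge b_m\ge0$.*

*Proof.* Draw $\xi$ uniformly from $[0,1)$. Include $i$ if the interval $[\,p([i-1]),\,p([i])\,)$ meets $\xi+\mathbb Z$. The marginals are correct, and $\Delta_j=|Q\cap[j]|-p([j])$ satisfies $|\Delta_j|<1$ for all $j$. With $b_{m+1}=0$, summation by parts gives $b(Q)-\sum_ib_ip_i=\sum_j(b_j-b_{j+1})\Delta_j$. ∎

**Lemma A.3.** *Let $\tau=V_k/(1-V_k)\le1$. Then $r-2k-T\le S_r/\tau$ for all $k\le r\le n$. Equivalently,*

$$
\sum_{i>k}(1-t_i/\tau)_+\le k+T.\tag{2}
$$

*Equality holds in (2) if $V_k<1/2$.*

*Proof.* For $r>2k$, the first inequality is a rearrangement of $S_r/Z_r\ge V_k$. It is tight for some $r$ if $V_k<1/2$. For $r\le2k$ it is trivial. Since the $t_i$ are sorted, the left side of (2) equals $\max_{k\le r\le n}(r-k-S_r/\tau)$. ∎

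## Appendix B. Omitted Proofs in Section 4

### B.1 Proof of Theorem 4.2

**Upper bound.** The set $K$ has the $k$ smallest weights, so $Z_r>0$. The aggregator $f_r$ is neutral. Given the adversarial set, enlarge its intersection with $[r]$ to a $k$-set $A\subseteq[r]$. Since $w(A)\ge w(K)$, the right side below is nonnegative, and therefore

$$
f_r(W)\le\frac{w(A)-w(K)+w\big(W\cap([r]\setminus A)\big)}{Z_r}.\tag{3}
$$

We have $w(A)-w(K)=t(A)-T$ and $w_ie_i=t_i$. So the expected numerator is at most $t(A)-T+t([r]\setminus A)=S_r$. The constant $1/2$ has regret at most $1/2$, and hence $R_k\le V_k$.

Suppose $V_k<1/2$, and let $r$ be the number of experts with $e_i<V_k$, that is, with $t_i<\tau$. Equality in (2) gives $r>k$ and $r-2k-T=S_r/\tau$. Thus $r>2k$ and $S_r/Z_r=V_k$.

**Lower bound.** It is convenient to shift the index and prove

$$
R_{k+1}\ge V_k\qquad(k\ge0,\ n\ge2k+1).\tag{4}
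$$

For $k=0$, let $W=N$ with probability $e_1$ and $W=\emptyset$ otherwise. A neutral $g$ has loss $e_1+(1-2e_1)g(\emptyset)\ge e_1=V_0$. From now on let $k\ge1$, and fix $\tau=V_k/(1-V_k)$.

*Step 1: normalization.* If (2) is strict, then $\tau=1$. In that case multiply all $t_i$ by a common factor in $(0,1)$ that makes (2) an equality. Such a factor exists because, as the factor tends to zero, the left side minus the right side tends to $n-2k>0$.

Equality in (2) implies $t_{k+1}<\tau$. Now lower every $t_i>\tau$ to $\tau$. Both changes only lower error bounds, so it suffices to prove $R_{k+1}\ge\tau/(1+\tau)$ for the new bounds. For $i>k$ put $D_i=1-t_i/\tau$. Then

$$
\sum_{i>k}D_i=k+T,\qquad 0\le D_i\le1-t_i<1-e_i,\qquad(1-e_i)(1-D_i)=\frac{e_i}\tau.\tag{5}
$$

*Step 2: choice of parameters.* For $x\in[t_k,\tau]$ and $i>k$, define

$$
\bar c_i(x)=\begin{cases}D_i/x,&D_i\le x,\\[3pt] \dfrac{1-e_i-D_i}{1-e_i-x},&D_i>x.\end{cases}
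$$

This is continuous in $x$ and lies in $[0,1]$. Every $c_i\in[0,\bar c_i(x)]$ satisfies

$$0\le D_i-xc_i\le(1-e_i)(1-c_i),$$

because both inequalities are affine in $c_i$ and hold at the two endpoints. So we can define $b_i\in[0,1-e_i]$ by

$$
(1-c_i)b_i+xc_i=D_i,\tag{6}
$$

taking $b_i=0$ if $c_i=1$. We distinguish four kinds of experts $i>k$, which may overlap:

- (a) $xc_i=D_i$, so that $b_i=0$;
- (b) $D_i>x$ and $b_i=1-e_i$;
- (c) $x\le\min(t_i,1/2)$;
- (d) $x\le t_i$ and $c_i=0$.

An expert with $c_i=\bar c_i(x)$ is of kind (a) or (b).

**Lemma B.1.** *One can choose $x\in[t_k,\tau]$ and $c_i\in[0,\bar c_i(x)]$ so that every $i>k$ is of one of these kinds, and one of the following holds:*

- (I) $\sum_{i>k}xc_i=T$;
- (II) $T-1\le\sum_{i>k}xc_i\le T$, *and $c_i=0$ for every $i>k$ not of kind (a).*

*Proof.* First suppose $t_k\le1/2$. For $i>k$, let $a_i=\min(t_i,1/2)\in[t_k,\tau]$, and set

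$$F(x)=\sum_{i>k:\ a_i\le x}x\,\bar c_i(x).$$

We claim that $\tau\bar c_i(\tau)\ge t_kD_i$. If $D_i\le\tau$, the left side is $D_i$ and the claim is clear. Otherwise,

$$\tau\bar c_i(\tau)=\frac{t_i-\tau e_i}{1-e_i-\tau}\ge\frac{e_i-\tau t_i}{1-e_i-\tau}=t_i\ge t_kD_i.$$

Hence $F(\tau)\ge t_k(k+T)\ge T$.

The function $F$ is upper semicontinuous, so there is a smallest $x\in[t_k,\tau]$ with $F(x)\ge T$. The terms with $a_i<x$ sum to at most $T$: their sum is empty if $x=t_k$, and is the left limit of $F$ at $x$ otherwise. Set

$$
c_i=\begin{cases}\bar c_i(x),&a_i<x,\\ \alpha\,\bar c_i(x),&a_i=x,\\ 0,&a_i>x,\end{cases}
$$

with $\alpha\in[0,1]$ chosen to give (I). The experts with $a_i\ge x$ are of kind (c).

Now suppose $t_k>1/2$, and take $x=t_k$. By (5), $D_i<1/2<x$ for all $i>k$. Let $m\ge k$ be the largest index with $\sum_{k<i\le m}D_i\le T$. By (5), $m<n$, so this sum exceeds $T-1$. Set $c_i=D_i/x$ for $k<i\le m$ and $c_i=0$ for $i>m$. These experts are of kinds (a) and (d) respectively, and (II) holds. ∎

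Fix these parameters. For $j\in K$, set $c_j=1-t_j/x\in[0,1]$ and $b_j=0$.

*Step 3: two random adversarial sets.* Let $G$ consist of $K$ and the experts of kind (a), and let $G'=N\setminus G$. Apply Lemma A.2 three times, with independent randomness:

1. Draw $C\cap G$ with marginals $c_i$.
2. Draw $C\cap G'$ with marginals $c_i$, listing $G'$ in nonincreasing order of $b_i$.
3. Given $C\cap G'$, draw $B\subseteq G'\setminus C$ with marginals $b_i$.

Then $B$ is disjoint from both $C$ and $K$, and is independent of $C\cap G$. Also $\Pr[i\in B\mid C]=b_i$ for every $i\notin C$.

Both sets have at most $k+1$ elements. For $C$, we have $c(N)=k-T/x+\sum_{i>k}c_i\le k$, and each of the two roundings adds less than 1. So $|C|<k+2$.

For $B$, it suffices to show $b(G'\setminus C)\le k+1$. By (5) and (6), this quantity has mean $k+T-\sum_{i>k}xc_i$. In case (I) the mean is $k$, and the deviation is at most 1 by Lemma A.2. In case (II) we have $C\cap G'=\emptyset$, so the quantity equals its mean, which is at most $k+1$.

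*Step 4: two random report profiles.* Define a set $X$ with $C\subseteq X\subseteq N\setminus B$ by including each $i\notin B\cup C$ with probability $e_i/(1-b_i)\le1$. Then

$$
\Pr[i\in X\mid C]=e_i\qquad(i\notin C).\tag{7}
$$

For $i\notin B$, put

$$
u_i(B)=x\Pr[i\notin X\mid B]=x\Pr[i\notin C\mid B]\left(1-\frac{e_i}{1-b_i}\right).
$$

For $j\in K$, independence gives $u_j(B)=x(1-c_j)(1-e_j)=e_j$. For $i\notin B\cup K$, we claim that

$$
0\le e_i-u_i(B)\le1-x.\tag{8}
$$

We check each kind.

- (a) Independence gives $u_i=(x-D_i)(1-e_i)$. Since $t_i\le\tau\le1$, we have $x-D_i\le\tau-1+t_i/\tau\le t_i$, so $u_i\le e_i$. By (5), $1-x-e_i+u_i=e_i(1/\tau-x)\ge0$.
- (b) Here $u_i=0$, and $e_i<1-D_i<1-x$.
- (c) Here $0\le u_i\le x(1-e_i)\le e_i$, and $e_i\le1/2\le1-x$.
- (d) Again $u_i\le x(1-e_i)\le e_i$. Since $c_i=0$ and $b_i=D_i$, we have $u_i=x(1-\tau(1-e_i))$. Thus $1-x-e_i+u_i=(1-e_i)(1-x\tau)\ge0$.

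By (8), there are numbers $y_i(B)\in[0,1]$ with $(1-x)y_i(B)=e_i-u_i(B)$. Define a set $Y$ with $K\subseteq Y\subseteq N\setminus B$ by omitting each $i\notin B\cup K$ with probability $y_i(B)$. Then

$$
x\Pr[i\notin X\mid B]+(1-x)\Pr[i\notin Y\mid B]=e_i\qquad(i\notin B).\tag{9}
$$

Fix $i>k$. Since $X$ and $Y$ avoid $B$, averaging (9) gives

$$x\Pr[i\in X]+(1-x)\Pr[i\in Y]=(1-e_i)\Pr[i\notin B].$$

By (6), $\Pr[i\notin B]=1-D_i+xc_i$. By (7), $\Pr[i\in X]=e_i+c_i(1-e_i)$. Substituting these and using (5), we obtain

$$
(1-x)\Pr[i\in Y]=\lambda e_i\quad(i>k),\qquad\text{where }\lambda=1/\tau-x\ge1-x.\tag{10}
$$

*Step 5: the three scenarios.* Let $g$ be neutral and write $L=L_{k+1}(g)$.

First, take $W=Y$ with probability $(1-x)/\lambda$ and $W=K$ otherwise. By (10) this is feasible for $K$. Since $g(K)\ge0$,

$$(1-x)\,\mathbb Eg(Y)\le\lambda L.$$

If $\lambda=0$, then $x=1$ and this inequality is trivial.

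Second, condition on $B$, and take $W=N\setminus X$ with probability $x$ and $W=N\setminus Y$ otherwise. By (9) this is feasible for $B$. Averaging over $B$ gives

$$x\,\mathbb Eg(N\setminus X)+(1-x)\,\mathbb Eg(N\setminus Y)\le L.$$

Third, condition on $C$ and take $W=X$. By (7) this is feasible for $C$. Averaging over $C$ gives

$$x\,\mathbb Eg(X)\le xL.$$

By neutrality, the three left sides sum to 1. The right sides sum to $(1+1/\tau)L$. Hence $L\ge\tau/(1+\tau)$, which proves (4).

**Size of the gap.** We return to the original error bounds, with $k\ge1$. By (4), $V_{k-1}\le R_k\le V_k$. If $V_{k-1}=1/2$, there is no gap. Otherwise, let $r\ge2k-1$ attain $V_{k-1}$, and let $\tau'=V_{k-1}/(1-V_{k-1})$. Lemma A.3 and $\tau\le1$ give

$$
\frac1{\tau'}=\frac{(r-2k-T)+t_k+2}{S_r+t_k}\le\frac1\tau+\frac2{S_r+t_k}\le\frac1\tau+\frac2{kt_k}.
$$

Therefore

$$V_k-V_{k-1}=V_kV_{k-1}\left(\frac1{\tau'}-\frac1\tau\right)\le\frac1{2kt_k}\le\frac1{2ke_k}.$$

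Finally, parts 2 and 3 of Theorem 4.6 give $R_k\ge V_k/(1+V_k)\ge V_k-V_k^2$. Their proofs use only the upper bound above. ∎

### B.2 Proof of Theorem 4.3

Let $\ell=r-2k$ and $v=S_r/Z_r$. First assume $S_r+T<\ell$, which is equivalent to $v<1/2$.

For a $k$-set $A\subseteq[r]$, put $m_A=e([r]\setminus A)/\ell$. Then $0<m_A\le S_r/\ell<1$. Condition 1 gives $e_i\le m_A$ for all $i\in[r]\setminus A$, because the other $r-k-1$ members of $[r]\setminus A$ have total error at least $(\ell-1)e_r$. Condition 2 gives $m_A\le e_i$ for all $i>r$.

The numbers $1-e_i/m_A$, for $i\in[r]\setminus A$, lie in $[0,1]$ and sum to $k$. By Lemma A.2, they are the marginals of a random $k$-set $B_A\subseteq[r]\setminus A$. Let $P_A$ be the distribution that takes $W=N\setminus B_A$ with probability $m_A$ and $W=A$ otherwise. It is feasible for $A$, and each $i\in[r]\setminus A$ errs with probability exactly $e_i$.

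For a function $\varphi$ on the $k$-subsets of $[r]$, define

$$(\Lambda\varphi)(A)=(1-m_A)\varphi(A)-m_A\,\mathbb E\varphi(B_A).$$

Every neutral $g$ satisfies $\mathbb E_{P_A}g=m_A+(\Lambda g)(A)$.

On these $k$-sets, $f_r(A)=(t(A)-T)/Z_r\in[0,v]$. So clipping has no effect on them or on their complements, and (3) is an equality under $P_A$. Thus $\mathbb E_{P_A}f_r=v$. It follows that $\psi=1/2-f_r$ is positive on the $k$-subsets of $[r]$ and satisfies $\Lambda\psi=1/2-v>0$.

Let $g$ be neutral with $L_k(g)\le v$, and put $h=g-f_r$. Then $\Lambda h\le0$. Let $\rho$ be the maximum of $h/\psi$ over the $k$-subsets of $[r]$, attained at $A$. Since $h(K)=g(K)\ge0$, we have $\rho\ge0$. Moreover,

$$0\ge(\Lambda h)(A)\ge\rho\,(\Lambda\psi)(A)=\rho\,(1/2-v)\ge0.$$

Hence $\rho=0$ and $\mathbb E_{P_A}g=v$. So no neutral $g$ has $L_k(g)<v$, and $v\le R_k\le V_k\le v$.

If instead $S_r+T\ge\ell$, multiply all $e_i$ by a common factor below 1, chosen so that $S_r+T$ approaches $\ell$ from below. Conditions 1 and 2 are preserved, and the optimal regrets of the scaled panels tend to $1/2$. By monotonicity, $R_k=V_k=1/2$.

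For uniqueness, let $r=n=2k+1$ and $v<1/2$, and let $g$ be optimal and neutral. We have shown that $h\le0$ on $k$-sets, so $h(K)=0$. If $h(A)=0$, then $(\Lambda h)(A)\le0$ forces $h=0$ on the support of $B_A$. This support contains every $k$-set disjoint from $A$, because $i$ is the one omitted expert with probability $e_i/m_A>0$. Two such steps can exchange any member of $A$ for any nonmember. Hence $h$ vanishes on all $k$-sets, and by neutrality on their complements. ∎

### B.3 Proof of Proposition 4.4

Let $M=\{6,\dots,11\}$ and $z=12$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ below are absolute. We have $S_{11}/Z_{11}=12\delta+O(\delta^2)$ and $S_{12}/Z_{12}=11.5\delta+O(\delta^2)$. So $V_5=S_{12}/Z_{12}$ for small $\delta$.

Suppose $R_5=V_5$. By the minimax theorem, there is a mixture $\nu=\sum_A\pi(A)P_A$ over 5-sets, with $P_A$ feasible for $A$, such that $\mathbb E_\nu g\ge V_5$ for all neutral $g$. Then $f_{12}$ is a best response to $\nu$, and its upper bound is tight under every $P_A$ with $\pi(A)>0$.

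Tightness in (3) and in its expectation implies three properties of such a $P_A$:

- Each $i\notin A$ errs with probability exactly $e_i$.
- Almost surely $W\supseteq A$, unless $W\subseteq A=K$.
- Almost surely $w(N\setminus W)\ge w(K)$. For small $\delta$, this means that at most two truthful experts err.

Since $f_{12}$ is a best response, $\nu(W)=\nu(N\setminus W)$ whenever $0<f_{12}(W)<1$. For small $\delta$, this covers every 6-set and every 5-set other than $K$. The complement of such a set has at least six elements, so it occurs only when a truthful expert errs. The error bounds sum to $28\delta$. Thus, for these $W$,

$$
\nu(W)=\nu(N\setminus W)\le28\delta\sum_{A\subseteq N\setminus W}\pi(A).\tag{11}
$$

For a 5-set $A\ne K$, we also have $(1-28\delta)\pi(A)\le\nu(A)\le\pi(A)$.

Join two 5-sets if they are disjoint, and let $d(A)$ be the distance from $K$ in this graph. Induction using (11) gives $\pi(A)=O(\delta^{d(A)})$. If $A\ne K$ meets $K$, then $d(A)\ge2$. If $|A\cap K|\in\{1,2\}$, then $d(A)\ge3$, because a common neighbor of $A$ and $K$ would require $|A\cup K|\le7$.

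We now follow three adversarial sets. The mass of an event under $A$ means its $P_A$-probability times $\pi(A)$.

*The set $K$.* We have $\pi(K)=1-O(\delta)$. By (11), the event of exactly one truthful error has mass $O(\delta^2)$. The error rates in $M$ sum to $12\delta$, while that of $z$ is $11\delta$. So two errors in $M$ occur with mass $\Omega(\delta)$. Passing to complements, some set $B$ consisting of $z$ and four members of $M$ has $\pi(B)=\Omega(\delta)$.

*The set $B$.* The truthful experts are $K$, with total error $5\delta$, and two members of $M$, with total error $4\delta$. For $j\in K$, every 5-subset of $N\setminus(B\cup\{j\})$ has $d\ge2$. So by (11), a lone truthful error in $K$ has mass $O(\delta^3)$. Hence two errors in $K$ occur with mass $\Omega(\delta^2)$. Passing to complements, some set $C$ with three members in $K$ and two in $M$ has $\pi(C)=\Omega(\delta^2)$.

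*The set $C$.* The truthful experts other than $z$ have total error $10\delta$. So $z$ is the only truthful expert to err with probability at least $\delta$, and $\nu(C\cup\{z\})=\Omega(\delta^3)$. But every 5-subset of $N\setminus(C\cup\{z\})$ contains one or two members of $K$. Thus (11) gives $\nu(C\cup\{z\})=O(\delta^4)$, a contradiction for small $\delta$. ∎

### B.4 Proof of Theorem 4.6

Write $U=U_k$. As in Lemma A.3,

$$
\sum_{i>k}(1-e_i/U)_+=\max_{k\le r\le n}\left(r-k-\frac{e_{k+1}+\dots+e_r}U\right)\le k,\tag{12}
$$

with equality if $U<1/2$.

**Part 1.** The aggregator $\operatorname{clip}\big((|H\cap[r]|-k)/(r-2k)\big)$ is neutral and meritocratic, as is the constant $1/2$. With $A$ as in (3), its loss is at most $|W\cap([r]\setminus A)|/(r-2k)$. This has expectation at most $(e_{k+1}+\dots+e_r)/(r-2k)$, which gives the upper bound.

For the lower bound, let $g$ be neutral and meritocratic, which suffices by Lemma A.1. Relabel tied experts so that $K$ maximizes $g$ among all choices of $k$ most accurate experts. Any $k$-set can be turned into such a choice by strictly improving swaps. Hence $g(B)\le g(K)$ for every $k$-set $B$.

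By (12) and $n-k\ge k$, there are numbers $p_i\in[(1-e_i/U)_+,1]$, for $i>k$, that sum to $k$. Use Lemma A.2 to draw a $k$-set $B\subseteq N\setminus K$ with these marginals. Take $W=N\setminus B$ with probability $U$, and $W=K$ otherwise. This is feasible for $K$, since $U(1-p_i)\le e_i$. Therefore

$$
L_k(g)\ge(1-U)g(K)+U\big(1-\mathbb Eg(B)\big).\tag{13}
$$

The right side is at least $U+(1-2U)g(K)\ge U$.

**Part 2.** If $U=1/2$, there is nothing to prove. Otherwise, let $r$ be the number of experts with $e_i<U$. Equality in (12) gives $r>2k$ and $r-2k=(e_{k+1}+\dots+e_r)/U$. Using $t_i-e_i=t_ie_i$, we obtain

$$
Z_r-\frac{S_r}U=\sum_{k<i\le r}t_i\left(1-\frac{e_i}U\right)-T\ \ge\ kt_{k+1}-T\ \ge\ 0.
$$

So $V_k\le S_r/Z_r\le U$. Both inequalities in the display are tight only if $t_1=\dots=t_r$.

**Part 3.** Inequality (13) holds for every neutral $g$. The constant choice $W=B$ is feasible for $B$, so $g(B)\le L_k(g)$. Hence $L_k(g)\ge U(1-L_k(g))$, which gives $R_k\ge U/(1+U)\ge\frac23U$.

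For tightness, take $n=2k+1$, with $e_i=1/(4k^2)$ for $i\le k$ and $e_i=1/(2k+2)$ for $i>k$. Then $U_k=1/2$. As $k\to\infty$, we have $T\to0$ and $S_n\to1/2$, so $R_k\le V_k\to1/3$. ∎

## Appendix C. Proof of Theorem 5.1

Let $E$ be the set of experts with wrong signals. After bribery, $|W\cap[r]|\le k+|E\cap[r]|$. The unweighted $k$-truncated mean on $[r]$ therefore has loss at most $|E\cap[r]|/(r-2k)$. Taking expectations, and comparing with the constant $1/2$, gives the upper bound.

For the lower bound, the symmetrization in Lemma A.1 lets us assume that the aggregator $g$ is neutral. As in (12), the definition of $Q_k$ gives $\sum_{i\in N}(1-e_i/Q_k)_+\le2k$. By Lemma A.2, we can draw a set of size at most $2k$ with marginals $(1-e_i/Q_k)_+$. Split it into disjoint sets $A$ and $B$, each of size at most $k$. Nature then acts as follows.

- With probability $Q_k$, exactly the signals outside $A\cup B$ are wrong, and the briber flips $A$. Then $W=N\setminus B$.
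- With probability $Q_k$, all signals are correct, and the briber flips $B$. Then $W=B$.
- Otherwise, all signals and reports are correct.

Signal $i$ is wrong with probability $Q_k\min(1,e_i/Q_k)\le e_i$, so the error bounds hold. The expected loss is at least $Q_k\,\mathbb E[g(N\setminus B)+g(B)]=Q_k$. ∎
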